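# Stored Edges versus Worst-Case Iterations in the Tree Algorithm for Bipartite Stable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree algorithm of Frahling and Faigle finds a maximum weight stable set in a bipartite graph with $n$ nodes by repeatedly solving the problem on a spanning tree, adding a violated edge and deleting another edge. We ask what is gained if $s$ edges may be kept instead of a tree. We assume that every subproblem is solved exactly, and that the starting tree and the entering edges (one per iteration) are chosen by an adaptive adversary. For $n\le s\le n^2$ we show that the best deletion rule needs $(2s/n)^{\Theta(n^2/s)}$ iterations in the worst case. In this model, a polynomial bound for arbitrary weights is therefore possible exactly when $s=\Omega(n^2)$. For integral weights at most $K$, the answer is, up to a constant power, the smaller of this quantity and $nK$.

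**Key words.** Bipartite graph, stable set, tree algorithm, constraint generation, time–memory trade-off

**AMS subject classifications.** 05C85, 68Q25, 90C27, 90C35

## 1. Introduction

A maximum weight stable set in a connected bipartite graph has a short proof of optimality: a spanning tree in which no stable set is heavier. Frahling and Faigle [1], following an idea of Lerchs and Grossmann [2], search for such a tree. They compute the best stable set of the current tree, insert any edge that this set violates, and delete a suitable other edge. Whichever edges enter, they need $O(Kn^2)$ iterations for integral weights at most $K$, and at most $2^n$ in general.

Deletion keeps the subproblems small, but a deleted edge may have to enter again. If nothing is ever deleted, there are at most $n^2/4$ iterations for all weights. We ask what happens between these extremes: how many iterations are needed if there is room for $s$ edges? As in the analysis in [1], we assume no control over the entering edge. The answer is

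$$\exp\Theta\Big(\min\Big\{\log (nK),\ \frac{n^2}{s}\log\frac{2s}{n}\Big\}\Big)\qquad(n\le s\le n^2).$$

So, for arbitrary weights, room for $100n$ edges still leaves $2^{\Theta(n)}$ iterations, and room for $n^{3/2}$ edges gives $n^{\Theta(\sqrt n)}$. For every fixed $\delta>0$, room for $\delta n^2$ edges gives polynomially many. The upper bound comes from an explicit deletion rule. The lower bound holds for every deletion rule, even one that knows the whole graph, but it relies on adaptively chosen entering edges. Bipartiteness is essential: on a complete graph with unit weights the method cannot stop before it holds all edges.

Dropping constraints is an old topic in the theory of cutting planes. Topkis [3] gives conditions under which it preserves convergence. Zhou, Gupta and Udell [4] obtain linear convergence with $n+1$ stored constraints for a class of strongly convex problems. Clarkson [5] keeps subproblems small by sampling from the full list of constraints. Blikstad et al. [6] solve our problem for unit weights after seeing $O(n\log n)$ violated edges, but they test centers of gravity rather than optimal solutions.

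Closest in spirit are the trade-offs between memory and oracle calls in convex optimization [7, 8, 9, 10]. They count bits, allow arbitrary query points and concern general convex problems, so neither their algorithms nor their hard instances belong to our setting. Our adversary shares its arrangement in nested levels with that of Blanchard [9]. For the scheme studied here, we know of no published bounds between the two extremes above.

The model and its dual flow problem are set up in §2. We describe and analyze the deletion rule in §3. In §4 we compare it with all other rules.

## 2. Stable sets with a bounded working graph

**2.1. Definitions.** Let $G=(V,E)$ be a connected bipartite graph with color classes $\mathcal A,\mathcal B$, at most $n$ nodes and positive node weights $c$. For a spanning subgraph $H$, let $M(H)$ be the maximum weight stable set of $H$ that has the most nodes in $\mathcal A$. This set is unique [1, Lemma 3.1]. The algorithm with *capacity* $s$ is:

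1. Let the *working graph* $H$ be a spanning tree of $G$.
2. Compute $M(H)$. If it is stable in $G$, stop.
3. Receive an *entering edge* $e\in E$ with both ends in $M(H)$.
4. Replace $H$ by a spanning subgraph of $H+e$ with at most $s$ edges, and return to step 2.

An *iteration* is one execution of steps 3 and 4. A *leaving rule* makes the choice in step 4. It may depend on $G$, on $c$ and on the entire history.

Let $I(n,s,K)$ be the least number of iterations that some leaving rule guarantees for all such $G$, all weights in $\{1,\dots,K\}$, all starting trees and all choices of entering edges. The value $K=\infty$ stands for arbitrary positive real weights.

The leaving rule of [1, §3.2] keeps a tree and makes the pair $(c(M),|M\cap\mathcal A|)$ decrease lexicographically in every iteration. Hence

$$I(n,s,K)\le\min\{2^n,\ (Kn+1)(n+1)\}\qquad(s\ge n-1).\tag{2.1}$$

**2.2. The dual flow problem.** Here and in §3 we add a sufficiently small $\varepsilon>0$ to all weights in $\mathcal A$. Then $M(H)$ is the only maximum weight stable set of $H$, for every $H$.

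Take two new nodes $\top,\bot$. The digraph $D(H)$ has an arc $(a,b)$ for each edge $ab$ of $H$ with $a\in\mathcal A$, and the arcs $(v,\top)$ and $(\bot,v)$ for all $v\in V$. Put $w=c$ on $\mathcal A$, $w=-c$ on $\mathcal B$, and $w(\top)=w(\bot)=0$.

A node set is a *cut* if it contains $\top$ but not $\bot$. It is *closed* if no arc of $D(H)$ leaves it. The map

$$M\mapsto S=\{\top\}\cup(M\cap\mathcal A)\cup(\mathcal B\setminus M)$$

is a bijection from the stable sets of $H$ to the closed cuts, and $c(M)=c(\mathcal B)+w(S)$. We write $S(H)$ for the image of $M(H)$ and put $\mu=\mu(H)=w(S(H))$.

A *flow* is a vector $y\ge0$ on the arcs of $D(H)$ with net outflow $w(v)$ at every $v\in V$. Its *cost* is its inflow at $\top$. By linear programming duality and total unimodularity, the minimum cost is $\mu$. Summing net outflows over a closed cut $S$ shows that an optimal flow satisfies

$$\mu-w(S)=\sum_{f\text{ enters }S}y(f).\tag{2.2}$$

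In particular, an arc that carries flow neither enters nor leaves $S(H)$.

A flow is *basic* if it is a vertex of the polyhedron of flows. A basic flow is positive on at most $n$ arcs. We need the following standard proximity property.

**Lemma 2.1.** *Let $y$ be an optimal basic flow for $H$. Then $H+e$ has an optimal basic flow $y'$ with $|y'(f)-y(f)|\le\mu(H)-\mu(H+e)$ for all arcs $f$.*

*Proof.* Let $\ell$ be the linear function that sums a vector over the arcs outside the support of $y$. Among the optimal flows for $H+e$, choose a basic one $y'$ that minimizes $\ell$.

After identifying $\top$ with $\bot$, the vector $y'-y$ is a signed circulation. So $y'-y=\sum_k\lambda_kz_k$, where $\lambda_k>0$ and each $z_k$ is the $\{0,\pm1\}$-vector of a circuit, agreeing in sign with $y'-y$. Each $y'-\lambda_kz_k$ is a flow, so the cost of $z_k$ is a nonpositive integer.

The support of $y$ contains no circuit, so $\ell(z_k)>0$. By the choice of $y'$, the cost of $z_k$ is therefore not zero. Hence $\sum_k\lambda_k\le\mu(H)-\mu(H+e)$. $\square$

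## 3. The leaving rule

There are two ways to make the problem smaller for a while. An arc with large flow cannot cross $S(H)$ before $\mu$ has dropped considerably, so its ends may be merged. This is a temporary version of Orlin's contraction of abundant arcs [11]. Also, a node in $S(H)$ forces everything it reaches into $S(H)$, so a node that reaches many others lets us merge them all.

It then suffices to remember *small* reachable sets, and only for a few heavy nodes at each stage. A similar distinction between large and small neighborhoods underlies the counting method of Kleitman and Winston [12].

**3.1. Description of the rule.** Fix an integer $d$ with $8\le d\le n$. The rule maintains an optimal basic flow $y$ and a set of *protected* arcs. Every iteration is carried out in the same way: update $y$ by Lemma 2.1, and delete all edges that are unprotected and carry no flow.

The deletion leaves $y$ optimal and basic, so it does not change $\mu$. Since optimal stable sets are unique, every iteration strictly decreases $\mu$. Thus the run is finite.

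Protection is managed by a recursive procedure RUN$(F)$, started as RUN$(\emptyset)$. Here $F$ is a set of arcs of $D(H)$. Some of them are *marked*, and the marked arcs carry flow when the call begins. The arcs of $F$ are protected during the call. The call ends as soon as an iteration leaves one of its marked arcs without flow, or the algorithm stops.

We use the following terms within a call.

- The *classes* are the connected components of $(V\cup\{\top,\bot\},F)$, ignoring directions. A class is *free* if it contains neither $\top$ nor $\bot$.
- A union of classes is *small* if it consists of at most $d$ classes, and *large* otherwise.
- The *terminals* are the class of $\top$ and the $2d$ free classes $C$ with largest $|w(C)|$ (all free classes if there are fewer).
- $\Lambda$ is the sum of $|w(C)|$ over the free classes that are not terminals.

Every terminal has a *region*, initially the terminal itself. Until it ends, the call repeats the following *phase*.

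**Step A.** As long as an arc of $D(H)$ leaves some small region, add the class of its head to that region, and protect the arc for the rest of the call.

**Step B.** Let $e_1,\dots,e_q$ be the arcs outside $F$ that carry flow, with flow values $\phi_1\ge\dots\ge\phi_q>0$. Put $\phi_0=\infty$. For $0\le i\le q$, let $U_i$ be the set of nodes reachable from $\top$ in $D(H)$ when the arcs of $F\cup\{e_1,\dots,e_i\}$ may also be traversed backwards. It is a union of classes. Consider the following *options* for enlarging $F$, all of which retain the existing marks.

- (a) For each $r$ with $d\le r\le q$: add $e_1,\dots,e_r$ as marked arcs. This option has *size* $r$ and *yield* $\phi_r$.
- (b) If some $U_i$ is large, take the least such $i$ and add $e_1,\dots,e_i$ as marked arcs. Starting from the class of $\top$, reach $d$ further classes one at a time, each through one arc traversed as allowed in the definition of $U_i$. Add these $d$ arcs too, unmarked unless they are among $e_1,\dots,e_i$. This option has size $d$ and yield $\phi_i$.

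**Step C.** If there is an option, choose one that maximizes $(\text{size})^2\cdot\text{yield}$, denote the maximum by $\Gamma$, and call RUN with the enlarged set. If there is none, put $\Gamma=0$ and perform one iteration.

The enlarged set is used only in the nested call, and the next phase starts from $F$ again. The *size of a phase* is the size of its option, or $d$ if it has none. Unless the algorithm stops, every phase contains an iteration.

**3.2. Respecting the capacity.**

**Lemma 3.1.** *Until a call ends, $S(H)$ is a union of its classes. Every call has $|F|\le 2n$, and $H$ never has more than $7nd$ edges after an iteration.*

*Proof.* The first statement is trivial for RUN$(\emptyset)$. During a nested call it holds, by induction, for the classes of the calling procedure. The newly marked arcs carry flow and so do not cross $S(H)$. In option (b), each of the $d$ classes is reached along an arc of $D(H)$ or backwards along a marked arc, and neither move can leave $S(H)$. So no added arc crosses $S(H)$.

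When a call begins, its marked arcs lie in the support of a basic flow, so there are at most $n$ of them. Unmarked arcs come only from option (b), which adds at most $d$ of them and enlarges the class of $\top$ by at least $d$ nodes. That class never contains $\bot$, so there are at most $n$ unmarked arcs. Hence $|F|\le2n$.

An option of size $r$ adds at least $r\ge d$ arcs to $F$. Thus at most $2n/d+1$ calls are active at any time. Their sets $F$ are nested, and each call protects at most $(2d+1)d$ arcs in Step A. Including the support of $y$, we keep at most

$$n+2n+(2n+d)(2d+1)\le 6nd+6n\le7nd$$

edges. $\square$

**3.3. The progress made by a phase.** Fix a call. An *epoch* is a maximal sequence of consecutive phases of this call that have the same regions after Step A. Regions grow at most $(2d+1)d$ times in total, so there are at most $3d^2$ epochs.

For an epoch, let $\beta$ be the largest $w$-weight of a cut that is a union of small regions, if such a cut exists. For each phase of the epoch put

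$$x=\mu-\beta+2\Lambda,$$

where $\mu$ is taken at the start of the phase. Small regions are closed after Step A, so $\mu\ge\beta$. Hence

$$x\ge2\Lambda\ge0.\tag{3.1}$$

**Lemma 3.2.** *If a phase has $\Gamma<\infty$, then $\beta$ is defined and $x\le\Gamma$.*

*Proof.* The options (a) give $\phi_r\le\Gamma/r^2$ for $d\le r\le q$. Therefore

$$\sum_{r>d}\phi_r\le\Gamma/d.\tag{3.2}$$

The weight of a free class is its net outflow along the arcs $e_1,\dots,e_q$. At most $2d$ classes meet an arc $e_r$ with $r\le d$. By (3.2), the absolute weights of all other free classes sum to at most $2\Gamma/d$. The choice of the terminals now gives

$$\Lambda\le2\Gamma/d.\tag{3.3}$$

Since $\Gamma<\infty$, the set $U_0$ is small. Let $i$ be the largest index for which $U=U_i$ is small. If $i<q$, option (b) gives $\phi_{i+1}\le\Gamma/d^2$. With (3.2) we obtain $\sum_{r>i}\phi_r\le2\Gamma/d$, which is also true for $i=q$.

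By Lemma 3.1 and (2.2) we have $U\subseteq S(H)$, so $U$ is a closed cut. No arc of $F\cup\{e_1,\dots,e_i\}$ enters it. Thus (2.2) yields

$$\mu-w(U)\le2\Gamma/d.\tag{3.4}$$

The arcs along which regions have grown are protected and hence still present. So the region of any terminal in $U$ lies in $U$ and is small. The union $U'$ of these regions is a cut, which shows that $\beta$ is defined. The set $U\setminus U'$ consists of free classes that are not terminals. Hence $w(U)\le\beta+\Lambda$, and (3.3) and (3.4) give

$$x\le 2\Gamma/d+3\Lambda\le8\Gamma/d\le\Gamma.\qquad\square$$

Consider a phase of size $r$ that is not the last of its epoch. It has $\Gamma<\infty$, because an option of infinite yield marks no new arc and so lasts until our call ends. It has $x>0$, because $\mu$ decreases and (3.1) holds for the next phase. By Lemma 3.2, an option was chosen.

The nested call ended because a newly marked arc lost all its flow. By Lemma 2.1, $\mu$ has then dropped by at least the yield $\Gamma/r^2\ge x/r^2$. The value $x'$ for the next phase therefore satisfies

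$$x'\le(1-r^{-2})\,x.\tag{3.5}$$

**3.4. Complexity analysis.** Inequality (3.5) gives geometric convergence. To remove the dependence on the weights, we use the fact that signed sums of few numbers cannot decrease geometrically for long. This idea is due to Goemans (see Radzik [13]). The proof below includes the version we need.

**Lemma 3.3.** *The sizes $r$ of the phases of one call satisfy $\sum(d/r)^2\le d^8$.*

*Proof.* Take an epoch and omit its last phase. Split the remaining phases into blocks, starting a new block whenever $x$ has fallen to at most one sixth of its value at the start of the current block. By (3.5), each block has

$$\sum r^{-2}\le\ln6+d^{-2}<2 .$$

We next bound the number of blocks. Both $\mu$ and $\beta$ are weights of cuts that are unions of classes. So $\mu-\beta$ is a combination of the weights of the free classes with coefficients in $\{0,\pm1\}$. Let $\xi$ arise from $x$ by dropping from this combination the classes that are not terminals. By (3.1), $|\xi-x|\le\Lambda\le x/2$.

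The values of $\xi$ at the starts of the first $g$ blocks thus satisfy $0<\xi_{k+1}\le\xi_k/2$, so their $2^g$ subset sums are distinct. Each sum is an integral combination of $2\Lambda$ and the weights of at most $2d$ fixed classes, with coefficients in $[-g,g]$. Hence

$$2^g\le(2g+1)^{2d+1}.$$

This fails for $g=3d^2$, because $6d^2+1\le2^{d+1}$ and $(d+1)(2d+1)<3d^2$. So each epoch has fewer than $3d^2$ blocks.

Summing over the epochs and restoring their last phases, we get $\sum(d/r)^2\le18d^6+3d^2\le d^8$. $\square$

We claim that a call with $|F|=2n-k$ contains at most $d^{8k/d+8}$ iterations. We use induction on $k$, which is nonnegative by Lemma 3.1. A phase with an option of size $r$ contains at most

$$d^{8(k-r)/d+8}=d^{8k/d}\,d^{-8(r/d-1)}\le d^{8k/d}(d/r)^2$$

iterations, since $d^{8(t-1)}\ge t^2$ for $t\ge1$. The last bound also holds for a phase without an option. Lemma 3.3 completes the induction. Taking $k=2n$, we arrive at the following result.

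**Theorem 3.4.** *For $8\le d\le n$, the rule of §3.1 works with capacity $7nd$. It stops after at most $d^{16n/d+8}$ iterations, for all positive weights, all starting trees and all entering edges.*

The rule never looks at edges outside $H+e$. For rational weights it takes polynomial time per iteration: the flow of Lemma 2.1 is found by linear programming, and at most $2n/d+1$ phases begin between two iterations.

## 4. Comparison with all other leaving rules

Let $p\ge256$ be a power of two and let $L\ge2$. We build a counter with $L$ levels. Each level has $p$ groups of edges, which are requested in cyclic order. Whenever too much of the requested group is missing, every later level has to run through a full cycle of requests.

**4.1. The instances.** We first construct a graph $G_0$, not bipartite, with linearly ordered nodes. The *greedy set* of a spanning subgraph is obtained by scanning the nodes in order and choosing each node that has no chosen earlier neighbor. A node thus acts as a NOR gate of its earlier neighbors. This is the classical simulation of circuits by greedy stable sets (see Cook [14]).

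The nodes come in levels $1,\dots,L$. Level $j$ begins with $p$ *keys*, indexed by $\mathbb Z_p$, followed by $2p$ *locks*. The *row* $Q_{j,i}$ consists of the $2p$ edges joining key $i$ of level $j$ to the locks of level $j$. Locks have no other earlier neighbors. All edges outside the rows are called *wires*.

Key $0$ of level 1 is the first node and is wired to the other keys of level 1. So it is the only chosen key of that level. For $j<L$, level $j$ ends with a circuit whose inputs are its keys and locks and whose output gates are the keys of level $j+1$. We require:

> $(\ast)$ If key $i$ is the only chosen key of level $j$ and exactly $t$ locks of level $j$ are chosen, then key $i-t \pmod p$ is the only chosen key of level $j+1$.

Such a circuit needs $O(p)$ gates:

- One gate per binary digit reads the complement of that digit of $i$ from the keys.
- A balanced binary tree of ripple-carry adders computes $t$, using $\sum_hO(hp/2^h)=O(p)$ gates of fan-in at most two. Digit $k$ at height $h$ has depth $O(h+k)$, so the total depth is $O(\log p)$.
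- A ripple-carry subtractor computes the digits of $i-t \bmod p$ and their complements.
- Each key of level $j+1$ is the NOR of $\log_2p$ of these values.

Finally we append two nodes, wired to each other and to all other nodes. They are never chosen. The wires now form a connected spanning subgraph that contains a triangle.

Define the weights backwards by

$$c(v)=1+\sum\{c(u): u\text{ is a later neighbor of }v\text{ in }G_0\}.$$

Then $c(v)$ counts the increasing paths that start at $v$. An increasing path inside one level has $O(\log p)$ nodes, and all but $O(1)$ of them have at most two earlier neighbors. So each level contains $p^{O(1)}$ such paths, and $c(v)\le p^{O(L)}$.

For a spanning subgraph $J$ of $G_0$, let $\tilde J$ be its bipartite double cover. It has two copies $v',v''$ of each node $v$, both of weight $c(v)$, and two copies $u'v'',u''v'$ of each edge $uv$ of $J$. For a node set $X$, let $\tilde X$ consist of both copies of its nodes.

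Our instance is $G=\tilde G_0$. For an absolute constant $\kappa\ge4$, it has at most $\kappa Lp$ nodes and integral weights at most $p^{\kappa L}$. The double cover of the wires is connected, and we take the starting tree inside it.

**Lemma 4.1.** *If $X$ is the greedy set of $J$, then $\tilde X$ is the unique maximum weight stable set of $\tilde J$.*

*Proof.* Clearly $\tilde X$ is an inclusionwise maximal stable set. Let $M\ne\tilde X$ be stable, so that $\tilde X\setminus M\ne\emptyset$. Every node of $M\setminus\tilde X$ has an earlier neighbor in $\tilde X\setminus M$, to which we charge its weight. Each node of $\tilde X\setminus M$ is charged less than its own weight. Hence $c(M)<c(\tilde X)$. $\square$

**4.2. Choice of the entering edge.** Fix any leaving rule of capacity $s$. An edge of $G_0$ is *present* if at least one of its copies lies in $H$. A row is *stored* if more than $p$ of its edges are present.

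For each level $j$ the adversary maintains an *active* row $Q_{j,i_j}$ and a set $Z_j\subseteq Q_{j,i_j}$ of *hidden* edges, none of which is present. To *open* level $j$, it sets

$$i_j=-(|Z_1|+\dots+|Z_{j-1}|)\bmod p.\tag{4.1}$$

If $Q_{j,i_j}$ is stored, it puts $Z_j=\emptyset$, and we speak of a *hit*. Otherwise it lets $Z_j$ consist of exactly $p$ edges of this row that are not present, and we speak of a *miss*. Initially the levels $1,\dots,L$ are opened in this order, and all of them miss.

Let $J$ consist of the wires and the edges of the active rows that are not hidden. Let $X$ be its greedy set. By $(\ast)$, (4.1) and induction on $j$, the only key of level $j$ in $X$ is $i_j$, and the locks of level $j$ in $X$ are those incident with $Z_j$. So the edges of $G_0$ inside $X$ are exactly the hidden edges. In particular, $\tilde X$ is stable in $H$.

The adversary proceeds as follows.

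1. If $M(H)$ contains both ends of an edge of $\tilde J$, that edge enters.
2. Otherwise $M(H)$ is stable in $\tilde J$ and at least as heavy as $\tilde X$, so $M(H)=\tilde X$ by Lemma 4.1. If no edge is hidden, the algorithm stops. If some edge is hidden, take the largest $j$ with $Z_j\ne\emptyset$, remove an edge from $Z_j$, and let a copy of it enter. We call this a *release at level $j$*. After the leaving rule has acted, open the levels $j+1,\dots,L$ in this order.

This preserves (4.1), and hidden edges are never present. The algorithm cannot stop while an edge is hidden.

**4.3. Counting the iterations.** We may assume that the run is finite. A *moment* is the state before the first iteration or after an iteration, with all openings completed.

For $1\le j\le L+1$, the releases at levels smaller than $j$ split the moments into intervals, which we call the *visits of level $j$*. For $j\le L$, each visit begins with an opening of level $j$ and ends with $Z_j=\emptyset$. A hit thus consists of one visit of level $j+1$, and a miss consists of $p+1$ such visits.

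A release at level $l$ lowers $|Z_l|$ by one and leaves all other $|Z_j|$ unchanged modulo $p$. By (4.1), *the $k$-th visit of level $j\le L$ uses row $k-1 \bmod p$.*

Entering edges are copies of wires or of edges in active rows. So a row cannot become stored while it is inactive. In particular, the first $p$ of the $p+1$ visits of level 2 are misses. Every level $j\ge3$ therefore has at least $p^2$ visits.

The leaving rule may move its capacity between levels as time passes. To keep track of this, we give level $j\le L$ at each moment the *credit*

$$m_j=p\cdot\#\{\text{stored inactive rows of level }j\}+p-|Z_j| .$$

All credits are nonnegative and start at $0$, and $m_1+\dots+m_L\le s+Lp$.

**Claim 1.** *The credit $m_j$ increases only in a release at level $j$, and then by at most one.*

This is clear unless level $j$ is opened. In that case no row of level $j$ gains an edge. The old active row contributed $p$ and now contributes at most $p$. The new active row contributes $0$ after a miss. After a hit it contributes $p$, as it did before. This proves the claim.

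For a visit $v$ of level $j$, let $m(v)$ be the value of $m_1+\dots+m_{j-1}$ at the last moment of $v$. Put

$$\theta=p^{5/p^2},\qquad \Phi_j=\sum_{v\text{ visit of level }j}\theta^{m(v)}.$$

Since $p\ge256$, we have $\theta^{2p}\le2$ and $\theta^{p(p-1)/4}\ge p$.

**Lemma 4.2.** *$\Phi_{j+1}\ge\sqrt p\;\Phi_j$ for $3\le j\le L$.*

*Proof.* Let $v_1,v_2,\dots$ be the visits of level $j$. By Claim 1, the sum $m_1+\dots+m_{j-1}$ does not increase within a visit, and

$$m(v_1)=0,\qquad m(v_{k+1})\le m(v_k)+1.\tag{4.2}$$

Let $h_k$ be the number of hits among those of $v_{k+1},\dots,v_{k+p-1}$ that exist. The rows of these hits are distinct, and each is inactive from the start of $v_k$ until its own visit. So they are all stored throughout $v_k$. Every visit $u$ of level $j+1$ inside $v_k$ therefore has $m(u)\ge m(v_k)+ph_k$.

Let $g_k$ be $\theta^{ph_k}$ times the number of these visits $u$. Then

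$$\Phi_{j+1}\ge\sum_kg_k\,\theta^{m(v_k)}.\tag{4.3}$$

We show that every visit $v_k$ with $k\ge2p$ satisfies

$$\sum_{l=k-2p+1}^{k}g_l\ge p^2/2.\tag{4.4}$$

If at least half of $v_{k-p+1},\dots,v_k$ are misses, this holds because each miss has $g_l>p$. Otherwise more than half of them are hits. Each such hit is counted in $h_l$ for $p-1$ of the $2p$ indices in (4.4). So the average of these $h_l$ is at least $(p-1)/4$. By convexity, the sum is at least $2p\,\theta^{p(p-1)/4}\ge2p^2$.

By (4.2), the indices $l$ in (4.4) satisfy $\theta^{m(v_l)}\ge\theta^{m(v_k)}/2$. Each $l$ occurs for at most $2p$ values of $k$. Hence (4.3) and (4.4) give

$$2p\,\Phi_{j+1}\ge\frac{p^2}{4}\sum_{k\ge2p}\theta^{m(v_k)}.$$

Again by (4.2), the visits with $k<2p$ contribute at most $4p$ to $\Phi_j$. This is at most half of $\Phi_j$, as $\Phi_j\ge p^2$. Thus $\Phi_{j+1}\ge(p/16)\,\Phi_j\ge\sqrt p\,\Phi_j$. $\square$

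From $\Phi_3\ge p^2$ we obtain $\Phi_{L+1}\ge p^{L/2+1}$. If $s\le Lp^2/40$, each term of $\Phi_{L+1}$ is at most $\theta^{s+Lp}\le p^{L/4}$. Level $L+1$ then has at least $p^{L/4+1}$ visits, and consecutive visits are separated by a release. This establishes:

**Theorem 4.3.** *With the instance and starting tree of §4.1 and the entering edges of §4.2, every leaving rule of capacity $s\le Lp^2/40$ needs at least $p^{L/4}$ iterations.*

The instance has only $O(Lp^2)$ edges. So the bound applies even when a small constant fraction of all edges of $G$ can be stored.

**4.4. The trade-off.** Let $n\ge8$. For real $s\in[n,n^2]$ put

$$\psi(s)=\frac{n^2}{s}\log\frac{2s}{n}.$$

For $s\ge56n$, Theorem 3.4 with $d=\lfloor s/(7n)\rfloor$ gives $\log I(n,s,K)=O(\psi(s))$. For $s<56n$ the same follows from (2.1). That inequality also gives $\log I(n,s,K)=O(\log (nK))$.

For the lower bound, first take a complete bipartite graph with $h=\lfloor n/2\rfloor$ nodes on each side and unit weights. Start from a spanning double star. The tree solution has $2h-2$ nodes, the optimum has $h$, and each iteration lowers the value by at most one. Hence

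$$\log I(n,s,K)=\Omega(\log n).\tag{4.5}$$

Next choose a power of two $p$ with $80\kappa s/n\le p<160\kappa s/n$, and put $L=\lfloor n/(\kappa p)\rfloor$. Note that $p\ge256$.

- If $L\ge2$, the instance of §4.1 has at most $n$ nodes, and $Lp^2/40\ge np/(80\kappa)\ge s$. So Theorem 4.3 applies, and $L\log p=\Theta(\psi(s))$.
- If $L<2$, then $s=\Omega(n^2)$ and $\psi(s)=O(\log n)$, so (4.5) applies.

Since the weights are at most $p^{\kappa L}$, there is an absolute constant $\kappa'$ such that

$$\log I(n,s,K)=\Omega(\psi(s))\quad\text{whenever }\log K\ge\kappa'\psi(s).\tag{4.6}$$

It remains to treat $\log K<\kappa'\psi(s)$. If $\log K\le\kappa'\psi(n^2)=\kappa'\log(2n)$, then (4.5) gives the bound $\Omega(\log(nK))$. Otherwise, by continuity, some $s'\in(s,n^2)$ satisfies $\kappa'\psi(s')=\log K$. A rule of capacity $s$ is also a rule of capacity $s'$. So (4.6) for $s'$ gives the bound $\Omega(\log K)=\Omega(\log(nK))$. Altogether we have shown:

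**Theorem 4.4.** *In the model of §2.1, for $n\ge8$, $n\le s\le n^2$ and $K\in\{1,2,\dots\}\cup\{\infty\}$,*

$$\log I(n,s,K)=\Theta\Big(\min\Big\{\log(nK),\ \frac{n^2}{s}\log\frac{2s}{n}\Big\}\Big),$$

*with absolute constants. In particular, $I(n,s,\infty)$ is polynomially bounded in $n$ if and only if $s=\Omega(n^2)$.*

## 5. Summary

We have determined, up to a constant power, how many iterations the tree algorithm needs when it may keep $s$ edges and has no control over the starting tree or the entering edges. For every capacity $n\le s\le n^2$ and every weight bound, either the original rule of Frahling and Faigle or the rule of §3 is optimal in this sense.

The lower bound uses an adversary that reacts to the stored edges. It makes no claim about particular entering rules, such as the heuristic of [1, §3.4.1]. We do not know whether it persists when the entering edge is always the first violated edge of a fixed list.
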